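\documentclass[12pt]{amsart}
\usepackage{amssymb}
\def\R{{\mathbb R}}
\def\e{{\epsilon}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{corol}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defin}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\Large\bf Query instability and concentration of measure:\\[2pt]
a short proof by merging}\\[.5cm]
Claude. Autonomous unpublished manuscript
\end{center}
\vskip .5cm
\hrule
\vskip .4cm

{\footnotesize\bf Abstract}
\begin{quote}
{\footnotesize\noindent
Pestov's theorem on the curse of dimensionality says that, for a weakly
homogeneous dataset in a concentrated domain, a typical query has many
data points almost as close to it as its nearest neighbour. We give a
short proof, based on the observation that weak homogeneity survives when
the two most remote blocks of a partition of the dataset are merged. The
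proof needs neither the covering lemma nor the two cases of the original.
It also raises the guaranteed number of neighbours from order
$\alpha^{-1/2}$ to order $\alpha^{-1}$ (up to the size of the dataset),
where $\alpha$ is the relevant value of the concentration function.}
\end{quote}
\smallskip

{\footnotesize\bf Keywords}
\begin{quote}
{\footnotesize Similarity search, nearest neighbours, curse of
dimensionality, concentration of measure, medians}
\end{quote}
\vskip .4cm
\hrule
\vskip .8cm

\section{Introduction}

Searching a large dataset for the item most similar to a given one becomes
hard in high dimensions. One reason is that the right answer may barely
stand out, because a great many other items are nearly as good. Beyer,
Goldstein, Ramakrishnan and Shaft \cite{BGRS} named this effect query
instability and established it in a probabilistic model. Pestov \cite{P}
derived it from concentration of measure \cite{GrM,MS}, for a fixed dataset
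in an arbitrary metric space.

His theorem concerns a finite set $X$ in a domain $\Omega$ that carries a
metric and a distribution of queries. Let $d_X$ be the distance to $X$, let
$M$ be a median of $d_X$, and let $\alpha$ be the value at $M\e/6$ of the
concentration function of $\Omega$. Suppose that the balls of measure one
half around the data points have nearly equal radii. Then, outside a set of
queries $x^\ast$ of measure at most $3\alpha$, the ball of radius
$(1+\e)d_X(x^\ast)$ around $x^\ast$ contains all of $X$ or at least
$\frac12\alpha^{-1/2}$ points of it.

The only earlier proof we know is the one in \cite{P}. It treats two cases,
according to how far those radii exceed $M$. In one case a covering lemma
packs balls of small measure into groups of controlled measure and then
inflates the groups; in the other, large balls are intersected directly.
In the arXiv version, whose numbering we use, the argument ends with the
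bound $3\alpha^{1/2}$ for the exceptional set, although $3\alpha$ is
stated. The theorem is restated with $3\alpha$ in \cite{S}, and the covering
lemma reappears in \cite{P3}. The later instability results of \cite{G,P2}
concern random samples.

In this note we prove the theorem as stated, and somewhat more, by a single
argument. Assign to each subset of $X$ a radius, namely a median of the
distance to it. If the blocks of a partition of $X$ have nearly equal
radii, they still do, with no loss at all, after the two blocks of largest
radius are merged. Starting from single points, we can therefore reach any
prescribed number $k<1/(2\alpha)$ of blocks, $k\le |X|$. A typical query is
then almost equally far from all $k$ blocks, and each block supplies one
near neighbour.

The idea of taking one neighbour from each of several disjoint groups, by
means of a union bound, comes from \cite[Lemma 4.2]{P}, and the use of
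concentration for $d_X$ from \cite[Lemma 4.3]{P}. The rule of repeatedly
merging the two extreme items is familiar from Huffman's algorithm
\cite{H}. What we add is that this rule preserves weak homogeneity. No
result from the literature is needed in the proof.

\section{Workloads}

We keep the model of \cite{P}. A {\it similarity workload}
$(\Omega,d,\mu,X)$ consists of a metric space $(\Omega,d)$, a Borel
probability measure $\mu$ on it, and a finite non-empty set
$X\subseteq\Omega$. Points of $\Omega$ are {\it queries}, and points of $X$
are {\it data points}. For a non-empty $S\subseteq\Omega$ and $r\ge0$ write
\[
d_S(y)=\inf_{x\in S}d(x,y),\qquad
{\mathcal O}_r(S)=\{y\in\Omega\colon d_S(y)<r\}.
\]
Each $d_S$ is 1-Lipschitz, as is the maximum of finitely many such
functions.

Following \cite{BGRS}, a query $x^\ast$ is {\it $\e$-unstable} if more than
half of the data points lie within distance $(1+\e)d_X(x^\ast)$ of it.

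\section{Concentration and medians}

The {\it concentration function} of $(\Omega,d,\mu)$ is given, for
$\delta>0$, by
\[
\alpha(\delta)=\sup\left\{1-\mu({\mathcal O}_\delta(A))\colon
A\subseteq\Omega\text{ Borel},\ \mu(A)\ge\tfrac12\right\}.
\]
A {\it median} of a Borel function $f\colon\Omega\to\R$ is a number $m$ for
which both $\{f\le m\}$ and $\{f\ge m\}$ have measure at least $1/2$. Such
a number always exists. (In \cite{P} the two measures are required to be
equal, which is a special case.)

If $f$ is 1-Lipschitz, then $f\le m+\delta$ on
${\mathcal O}_\delta(\{f\le m\})$ and $f\ge m-\delta$ on
${\mathcal O}_\delta(\{f\ge m\})$. This gives L\'evy's classical
inequalities (cf.\ \cite{MS}):
\begin{equation}\label{levy}
\mu\{f>m+\delta\}\le\alpha(\delta),\qquad
\mu\{f<m-\delta\}\le\alpha(\delta).
\end{equation}
We combine them with a union bound in the usual way.

\begin{lemma}\label{med}
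Let $f_1,\dots,f_k$ be 1-Lipschitz functions with medians $m_1,\dots,m_k$,
and let $k\alpha(\delta)<1/2$. Then every median of $\min_i f_i$ is at
least $\min_i m_i-\delta$, and every median of $\max_i f_i$ is at most
$\max_i m_i+\delta$.
\end{lemma}

\begin{proof}
By \eqref{levy}, the inequalities $f_i\ge m_i-\delta$ hold simultaneously
on a set of measure greater than $1/2$. If $m$ is a median of $\min_i f_i$,
this set meets $\{\min_i f_i\le m\}$, so $m\ge\min_i m_i-\delta$. For the
second claim, change signs.
\end{proof}

\section{Homogeneity and merging}

Define the {\it radius} of a non-empty set $S\subseteq X$ by
\[
R_S=\max\left\{r\ge0\colon \mu({\mathcal O}_r(S))\le\tfrac12\right\}.
\]
The maximum exists because $r\mapsto\mu({\mathcal O}_r(S))$ is
left-continuous and increases from $0$ to $1$. The number $R_S$ is a median
of $d_S$: we have $\mu\{d_S<R_S\}\le1/2$, while $\mu\{d_S<r\}>1/2$ for all
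$r>R_S$. Enlarging $S$ can only decrease $R_S$.

\begin{defin}[{\cite[Definition 4.4]{P}}]
For $\delta>0$, the dataset $X$ is {\it weakly $\delta$-homogeneous} if
some interval of length less than $\delta$ contains $R_{\{x\}}$ for every
$x\in X$.
\end{defin}

\begin{lemma}\label{merge}
Let $X$ be weakly $\delta$-homogeneous, and let $k$ be an integer with
$1\le k\le|X|$ and $k\alpha(\delta)<1/2$. Then $X$ can be partitioned into
$k$ non-empty blocks whose radii differ from one another by at most
$\delta$.
\end{lemma}

\begin{proof}
For $k=1$ there is nothing to prove, so we may assume
$2\alpha(\delta)<1/2$. The partition into single points has radii within
$\delta$ of one another. Given any such partition into $j>k$ blocks, number
the blocks so that
\[
R_{S_1}\ge R_{S_2}\ge\dots\ge R_{S_j}\ge R_{S_1}-\delta .
\]
Since $d_{S_1\cup S_2}=\min\{d_{S_1},d_{S_2}\}$, Lemma \ref{med} and the
monotonicity of the radius give
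\[
R_{S_2}-\delta\le R_{S_1\cup S_2}\le R_{S_2}.
\]
The radii of $S_3,\dots,S_j$ lie between the same two bounds. Thus merging
$S_1$ with $S_2$ yields such a partition into $j-1$ blocks. Repeat until
$k$ blocks remain.
\end{proof}

\section{Query instability}

\begin{thm}\label{main}
Let $(\Omega,d,\mu,X)$ be a similarity workload, $M$ a median of $d_X$, and
$0<\e<1$. Put $\delta=M\e/6$ and suppose that $X$ is weakly
$\delta$-homogeneous (in particular, $\delta>0$). Let $k$ be an integer
with
\[
1\le k\le|X|,\qquad k\alpha(\delta)<1/2 .
\]
Then, for every $x^\ast\in\Omega$ outside a set of measure at most
$2\alpha(\delta)$, at least $k$ data points lie at distance less than
$(1+\e)d_X(x^\ast)$ from $x^\ast$.
\end{thm}

\begin{proof}
Take the blocks $S_1,\dots,S_k$ of Lemma \ref{merge}, and put
$g=\max_i d_{S_i}$. Since $d_X=\min_i d_{S_i}$ has median $M$, Lemma
\ref{med} gives $\min_i R_{S_i}\le M+\delta$. Hence
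$\max_i R_{S_i}\le M+2\delta$, and by Lemma \ref{med} again, every median of
$g$ is at most $M+3\delta$.

By \eqref{levy}, outside a set of measure at most $2\alpha(\delta)$ we have
both $g(x^\ast)\le M+4\delta$ and $d_X(x^\ast)\ge M-\delta$. As
$M\e=6\delta$ and $\e<1$, it follows that
\[
g(x^\ast)\le M+4\delta<M+(5-\e)\delta=(1+\e)(M-\delta)
\le(1+\e)d_X(x^\ast).
\]
So each of the $k$ disjoint blocks has a point at distance less than
$(1+\e)d_X(x^\ast)$ from $x^\ast$.
\end{proof}

Pestov's theorem is obtained by choosing $k$.

\begin{corol}[{\cite[Theorem 5.1]{P}}]\label{pestov}
Let $(\Omega,d,\mu,X)$ be a similarity workload, $M$ a median of $d_X$, and
$0<\e<1$. Suppose that $X$ is weakly $(M\e/6)$-homogeneous, and write
$a=\alpha(M\e/6)$. Then, for every $x^\ast$ outside a set of measure at
most $2a$ (and hence at most $3a$), the open ball with centre $x^\ast$ and
radius $(1+\e)d_X(x^\ast)$ contains at least
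\[
k=\min\left\{|X|,\ \left\lceil\frac1{2\sqrt a}\right\rceil\right\}
\]
data points. For $a=0$ this is read as $k=|X|$.
\end{corol}

\begin{proof}
The claim is empty if $a\ge1/2$. For $a<1/2$ we need only check that
$ka<1/2$. This is clear if $k=1$ or $a=0$. Otherwise
$1\le k-1<1/(2\sqrt a)$, and so $k\le2(k-1)^2<1/(2a)$.
\end{proof}

\subsection*{Asymptotic results}
Consider a sequence of workloads $(\Omega_n,d_n,\mu_n,X_n)$, with medians
$M_n$ of $d_{X_n}$, and fix $0<\e<1$. As in \cite{P}, assume the following.
\begin{enumerate}
\item The domains form a normal L\'evy family: there are $C_1,C_2>0$ with
$\alpha_{\Omega_n}(t)\le C_1\exp(-C_2t^2n)$ for all $n$ and all $t>0$.
\item There is an $M>0$ with $M_n\ge M$ for all $n$.
\item Each $X_n$ is weakly $(M_n\e/6)$-homogeneous.
\end{enumerate}
Put $\beta_n=C_1\exp(-C_2M^2\e^2n/36)$. Then
$\alpha_{\Omega_n}(M_n\e/6)\le\beta_n$, and Theorem \ref{main} gives the
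following at once.

\begin{corol}
Assume {\rm (1)--(3)}. Every query $x^\ast\in\Omega_n$ outside a set of
measure at most $2\beta_n$ has at least
$\min\{|X_n|,\lceil1/(2\beta_n)\rceil-1\}$ data points at distance less
than $(1+\e)d_{X_n}(x^\ast)$. If $|X_n|$ grows subexponentially, then for
large $n$ this accounts for the whole dataset, and all these queries are
$\e$-unstable. \qed
\end{corol}

\section{Conclusion}

Concentration enters the proof only through L\'evy's inequalities and the
union bound of Lemma \ref{med}. Merging reduces a dataset of any size to
$k$ blocks that are as homogeneous as its points were, so large and small
datasets need no separate treatment. The union bound is used only to locate
a median, and this is why the exceptional set has measure at most
$2\alpha$ however large the admissible $k$ is. We do not claim that the
bound $k<1/(2\alpha)$ or the constant $6$ is best possible.

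\end{document}
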